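# Concentration Does Not Imply Entry-wise Recovery: Minimax Limits for Low-Rank Estimation from Correlated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much dependence in the data is compatible with entry-wise estimation of a low-rank matrix. Stojanovic, Jedra and Proutiere showed that a truncated SVD of $n\,\mathrm{polylog}(n)$ samples is entry-wise accurate in several correlated models from reinforcement learning. We determine what remains possible when the data merely concentrate like independent data. Suppose that $nd$ entries are sampled uniformly at noise level $\sigma$, and that a fraction $d^{-k}$ of the rows and columns may be discarded. Up to a factor $\sigma\sqrt{\log d}$, the minimax entry-wise error is then $\min\{1,\Theta(\sigma)^k/\sqrt d\}$. The lower bound holds for incoherent rank-one matrices and unbiased two-valued rewards, with noise dominated in the convex order by $1+\rho$ times independent noise, for any fixed $\rho>0$. The spectral estimator attains the upper bound. At a large constant noise level, entry-wise estimation therefore takes $n\exp(\Theta(\sqrt{\log n}))$ samples, and with $n\,\mathrm{polylog}(n)$ samples every estimator loses $n^{1-o(1)}$ rows. We extend the lower bound to transition matrices estimated from a trajectory and to best entry identification.

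## 1 Introduction

Algorithms for low-rank bandits and Markov decision processes act on individual entries or rows of an estimated matrix, so their analysis needs more than a bound on the average error. Stojanovic, Jedra and Proutiere [1] proved that, for homogeneous $n\times n$ matrices, spectral estimators built from $T$ samples have relative entry-wise error $\sqrt{n/T}$ up to logarithms. Their results cover sampled rewards, sampled transitions and Markovian trajectories. In each case the proof compares the data to a matrix with independent entries and then runs a leave-one-out argument.

It is natural to ask whether this comparison can be avoided. Spectral and Frobenius norm guarantees follow from concentration inequalities alone, and so extend to many kinds of dependent data. Two questions arise for entry-wise guarantees. (i) Does concentration suffice, possibly for a better estimator? Appendix H of [1] argues, without a counterexample, that two particular concentration bounds do not suffice for the spectral estimator. (ii) If it does not, how much is lost?

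**Contributions.** 1) We prove that concentration does not suffice for any estimator. Our hard instances have rank one, uniform sampling and unbiased rewards. Up to a rescaling by $1+\rho$, their noise obeys every bound that independent noise obeys on the expectation of a convex function. Their entry-wise error nevertheless exceeds the rate of [1] by a factor exponential in $\log n/\log(T/n)$.

2) We show that the estimator of [1] attains this lower bound, up to a constant in the base of the exponential and a lower-order factor. This holds for each number of discarded rows. As the noise level $\sigma$ grows, the sample complexity is $n\exp\big((1+o(1))\sqrt{2\log n\log\sigma}\big)$.

3) We transfer the lower bound to trajectories, which confirms the insufficiency suggested in [1, App. H], and to best entry identification. We also show that the obstruction is specific to the design: sampling along a few rows and columns removes it.

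**Notation.** As in [1], $\|A\|$ is the spectral norm, $\|A\|_\infty$ is the largest absolute entry, and $\|A\|_{1\to\infty}$, $\|A\|_{2\to\infty}$ are the largest $\ell_1$ and $\ell_2$ norms of a row. The $\ell_p$ norm of the entries is $|A|_p$, and $A^+$ is the pseudo-inverse. For random vectors, $X\preceq X'$ means that $\mathbb E f(X)\le \mathbb E f(X')$ for every convex $f$. The vector $\varepsilon$ consists of independent uniform signs. Constants denoted $C$, or hidden in $\lesssim$, depend only on the parameter $\gamma$ below.

## 2 Models and Objectives

For $\gamma\in(0,1]$, let $\mathcal H_\gamma$ be the set of nonzero $n\times n$ matrices with $\|M\|_\infty\le2$ whose nonzero singular values are at least $\gamma n$. Write $M=U\Sigma V^\top$ for the SVD and $r$ for the rank, which the learner knows. From $\|M\|_F\le 2n$ and $U=MV\Sigma^{-1}$ we get
$$r\le 4/\gamma^2,\qquad \|M\|\le 2n,\qquad \|U\|_{2\to\infty},\ \|V\|_{2\to\infty}\le \frac{2}{\gamma\sqrt n}.\tag{1}$$
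Up to scaling, these are the square homogeneous matrices of [1].

For an integer $h\ge1$, we measure the error after discarding fewer than $h$ rows and fewer than $h$ columns:
$$\|A\|_{\infty,h}=\min_{|I|,|J|<h}\ \max_{i\notin I,\,j\notin J}|A_{ij}|.$$
The case $h=1$ is the entry-wise norm. We set
$$d=\frac Tn,\qquad k=\frac{\log(n/h)}{\log d},\qquad\text{and assume}\quad n\ge2,\quad d\ge 6\log n,\quad k\ge3.\tag{2}$$

**Model I: Reward matrices.** The matrix $M$ is fixed first. The *design* $(i_t,j_t)_{t\le T}$ is then drawn i.i.d. uniformly from $[n]^2$. The learner sees the design and the rewards $Y_t=M_{i_tj_t}+\xi_t$. We consider two conditions on the law of the noise given the design.

(a) The noise is *$\sigma$-dominated* if $\xi\preceq\sigma\varepsilon$.

(b) The rewards are *$(s,\rho)$-nearly independent* if the following hold.

- Each $Y_t$ takes values in $\{-s,s\}$ and has mean $M_{i_tj_t}$.
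- Rewards from any set of rounds with distinct rows and distinct columns are mutually independent.
- We have $\xi\preceq(1+\rho)\xi^\circ$, where $\xi^\circ$ has the same marginals as $\xi$ and independent coordinates.

Condition (a) includes all independent centered noise bounded by $\sigma$, which is the case analysed in [1]. For $s\ge4$ and $\rho\le1$, condition (b) implies (a) with $\sigma=3s$ (Lemma 7). Moments of norms and moment generating functions are expectations of convex functions. Under (b), the Hoeffding, Bernstein and matrix Bernstein inequalities therefore hold for $\xi/(1+\rho)$ with the constants of the independent case.

**Model II: Transition matrices.** Let $P$ be a doubly stochastic matrix on $N$ states, with frequency matrix $F=P/N$. The learner sees a trajectory $(x_0,\dots,x_T)$, whose empirical frequency matrix is $\widetilde F=T^{-1}\sum_t e_{x_{t-1}}e_{x_t}^\top$. Let $\widetilde F^\circ$ be the same statistic for the stationary Markov chain with kernel $P$. The trajectory is *$\rho$-nearly Markov* if each pair $(x_{t-1},x_t)$ has law $F$ and
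$$\|\Phi(\widetilde F-F)\|_{L^p}\le(1+2\rho)\,\|\Phi(\widetilde F^\circ-F)\|_{L^p}\quad\text{for every seminorm }\Phi\text{ and every }p\ge1.\tag{3}$$

## 3 Matrix Estimation from Correlated Data

### 3.1 Reward matrices

**Theorem 1.** *Assume (2). Let $100\le s\le\sqrt d$ and $\rho\in(0,1]$, and define*
$$\mathcal B=\rho\,\min\Big\{1,\ \frac{(s/500)^k}{\sqrt d}\Big\}.$$
*For every estimator $\widehat M$, there are a rank-one $M\in\mathcal H_{1/4}$ and $(s,\rho)$-nearly independent rewards such that, with probability at least $2/5$,*
$$\|\widehat M-M\|_{\infty,h}\ge \mathcal B/4 .$$

The spectral estimator of [1] is the best rank-$r$ approximation of $\widetilde M=\frac nd\sum_tY_te_{i_t}e_{j_t}^\top$. It does not depend on $h$ or $\sigma$.

**Theorem 2.** *Assume (2). Let $M\in\mathcal H_\gamma$, and let the noise be $\sigma$-dominated with $\sigma\ge1$. With probability at least $1-h/n$, the spectral estimator satisfies*
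$$\text{(i)}\ \ \|\widehat M-M\|\le \frac{C\sigma n}{\sqrt d},\qquad\qquad \text{(ii)}\ \ \|\widehat M-M\|_{\infty,h}\le (C\sigma)^{k+1}\sqrt{\frac{\log d}{d}},$$
*where (ii) is asserted when its right-hand side is at most $1$.*

By (i), the root mean square error is $O(\sigma/\sqrt d)$, as with independent noise. What changes is the tail of the error across rows. Each time the discarded fraction $h/n=d^{-k}$ is divided by $d$, the bounds are multiplied by $\Theta(\sigma)$.

Fix $\epsilon\in(0,1/4)$. Call $(d,h)$ *attainable* if some estimator has $\|\widehat M-M\|_{\infty,h}\le\epsilon$ with probability at least $2/3$, for all $M\in\mathcal H_{1/4}$ and all $\sigma$-dominated noise.

**Corollary 3.** (Homogeneous reward matrices) *There are universal constants $c,C>0$ such that the following hold as $n\to\infty$.*

*(i) Let $3000\le\sigma\le n^{o(1)}$. The least $d^\star$ for which $(d^\star,1)$ is attainable satisfies*
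$$\sqrt{2\log n\,\log(c\sigma)}\ \le\ \log d^\star\ \le\ (1+o(1))\sqrt{2\log n\,\log(C\sigma)}.$$

*(ii) Fix $\sigma\ge3000$ and $a>1$, and let $d=\lceil\log^an\rceil$. The least $h^\star$ for which $(d,h^\star)$ is attainable satisfies*
$$(1-o(1))\frac{\log^2d}{2\log(C\sigma)}\ \le\ \log\frac n{h^\star}\ \le\ \frac{\log^2d}{2\log(c\sigma)}.$$

For independent noise at a fixed level, Corollary 2 of [1] gives accuracy $\epsilon$ on every entry with $d=O(\log^3n)$. Under domination alone, no power of $\log n$ suffices, and at that sample size $n\exp(-\Theta((\log\log n)^2))$ rows are lost. There is no conflict with [1], whose proof uses i.i.d. noise (see Appendix C there). The corollary shows that this assumption cannot be replaced by concentration.

### 3.2 Transition matrices

**Theorem 4.** *Under the assumptions of Theorem 1, for every estimator $\widehat P$ there are a transition matrix $P$ on $N=4n$ states and a $\rho$-nearly Markov trajectory with $T$ transitions such that:*

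*(i) $P$ is doubly stochastic and has rank two, condition number at most $8s$ and bounded incoherence. Its entries lie between $(1-2/s)/N$ and $(1+2/s)/N$, and $P^2=\mathbf 1\mathbf 1^\top/N$.*

*(ii) With probability at least $2/5$, at least $h$ states $x$ have $\|\widehat P_{x,:}-P_{x,:}\|_1\ge\mathcal B/(8s)$.*

Zhang and Wang [2] bound $\|\widehat P-P\|_{1\to\infty}$ using concentration of $\|\widetilde F-F\|$ and of $\|(\widetilde F-F)V\|_{2\to\infty}$, where $V$ holds the right singular vectors of $F$. Appendix H of [1] identifies a gap in that argument and explains why a natural repair fails.

Theorem 4 rules out every repair that uses only such bounds. Take $s=1000$, $\rho=1$ and polylogarithmic $d$. The chain is homogeneous and mixes in two steps. Both quantities are seminorms of $\widetilde F-F$, so their moments are at most three times their Markovian values. Yet the row-wise error stays bounded away from zero. This concerns the method of proof and does not refute the statement of [2] for Markov chains.

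### 3.3 Elements of the proofs

View the design as a bipartite multigraph on rows and columns. We construct rewards with two explanations: a matrix $uv^\top$ with nearly independent noise, and a matrix $u'v'^\top$ with independent noise. The two matrices differ on a set of *root* rows.

*Step 1: Passing a discrepancy to the neighbours.* Suppose that the coordinates of the factors are uniform on $[-1,1]$. Changing $u_i$ by $\delta$ leaves the marginal law of a reward on an edge $(i,j)$ unchanged. It moves the conditional law of $v_j$ given that reward by only $O(\delta/s)$. We can thus keep the reward and move $v_j$ slightly, in such a way that $v_j$ stays uniform. Exact uniformity matters, because each matrix must be independent of the design.

*Step 2: Crossing cycles.* Iterating shrinks the discrepancy by a factor of order $s$ per level. To reach depth close to $k$, we must handle vertices with several parents. A small correlation among their parent edges restores the identity of laws and keeps all rewards unbiased.

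*Step 3: Absorbing the remainder.* Once the discrepancy is of order $s^2/\sqrt d$, it can be absorbed into a correlation among the edges at a single vertex. This changes their joint probabilities by a factor within $1\pm\rho$ and preserves their means, which yields the convex domination.

The upper bound follows the same levels. In a series expansion of the singular vectors, each step costs a factor $O(\sigma)$ in $\ell_\infty$ and a factor $O(\sigma/\sqrt d)$ in $\ell_2$. We switch from the first estimate to the second after $k$ steps.

## 4 Consequences for Low-Rank Bandits

The bandit algorithm of [1] explores with batches of uniformly sampled entries. With correlated rewards, such a batch may fail to reveal even a roughly optimal entry.

**Corollary 5.** *Assume (2) with $h=1$. Let $1000\le s\le\sqrt d$ and $\log^2d\le2\log n\log(s/500)$. For every rule that selects an entry from the data, there are a rank-one $M\in\mathcal H_{1/4}$ and $(s,1)$-nearly independent rewards for which, with probability at least $2/5$, the selected entry is more than $1/2$ below the largest one.*

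A different non-adaptive design avoids the problem. The estimator below is the anchor method of [3, 4]. We only observe that domination is enough for its analysis.

**Proposition 6.** *Let $\sigma\ge1$. There are a non-adaptive random design with at most $nd$ samples and an estimator with the following property. For all $M\in\mathcal H_\gamma$ and all noise that is $\sigma$-dominated given this design,*
$$\|\widehat M-M\|_\infty\le C\sigma\log n/\sqrt d$$
*with probability at least $1-1/n$, provided that this bound is at most $1$.*

For fixed $\sigma\ge3000$ and small fixed accuracy, the anchor design thus needs $O(n\log^2n)$ samples, while the uniform design needs $n\exp(\Theta(\sqrt{\log n}))$.

## 5 Related Work

**Entry-wise estimation.** Leave-one-out bounds for independent noise are developed in [5] and surveyed in [6]. The results of [1] were applied to contextual bandits in [7]. Known extensions to dependent noise retain substantial independence, for example between rows [8, 9]. Entry-wise and row-wise minimax lower bounds such as [10, 11] concern independent noise and have no factor that is exponential in the depth of the sampling graph. The series expansion behind Theorem 2 is the Neumann trick of Eldridge, Belkin and Wang [12].

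**General dependence.** Frobenius norm guarantees under arbitrary noise are given in [13] for matrix completion and in [14] for low-rank plus sparse matrices, including Markov kernels. Krahmer and Stöger [15] show that nuclear norm minimization can amplify adversarial noise. Our noise is centered, and our lower bound applies to all estimators. Van Handel [16] proves that every subgaussian vector is dominated in the convex order by a multiple of a Gaussian vector, which supports the use of this order to express concentration. The confounding of factors with noise covariance, which Step 3 exploits, is familiar from approximate factor models [17].

**Inference on trees.** The closest precedent for Step 1 is the coupling of Hopkins and Li [18], who describe the underlying fact as folklore. They show that an adversary who flips an exponentially small fraction of the leaves of a broadcast tree can hide its root. In our setting all edges are observed, the graph has cycles, and no observation may be biased. Steps 2 and 3 address these constraints.

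## 6 Conclusion and Perspectives

The entry-wise guarantees of [1] depend on more than concentration. When only concentration is available, the spectral estimator remains close to minimax, but the sample complexity per row becomes superpolylogarithmic.

Three limitations remain. (i) The bases in Theorems 1 and 2 differ by a constant, so the threshold exponent is sharp only as $\sigma\to\infty$. (ii) The lower bound requires a large noise level, and we have not optimized its constants. (iii) The correlations depend on the whole design, so the lower bound does not cover noise that is a martingale difference sequence in the order of sampling.

## References

[1] S. Stojanovic, Y. Jedra, A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. NeurIPS, 2023.

[2] A. Zhang, M. Wang. Spectral state compression of Markov processes. IEEE Trans. Inf. Theory, 2020.

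[3] D. Shah, D. Song, Z. Xu, Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. NeurIPS, 2020.

[4] T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. Proc. ACM Meas. Anal. Comput. Syst., 2023.

[5] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. Ann. Statist., 2020.

[6] Y. Chen, Y. Chi, J. Fan, C. Ma. Spectral methods for data science: a statistical perspective. Found. Trends Mach. Learn., 2021.

[7] Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.

[8] J. Agterberg, Z. Lubberts, C. Priebe. Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. arXiv:2105.13346.

[9] E. Abbe, J. Fan, K. Wang. An $\ell_p$ theory of PCA and spectral clustering. Ann. Statist., 2022.

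[10] X. Xi, C. L. Yu, Y. Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184.

[11] H. Yan, K. Levin. Coherence-free entrywise estimation of eigenvectors in low-rank signal-plus-noise matrix models. arXiv:2410.24195.

[12] J. Eldridge, M. Belkin, Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. ALT, 2018.

[13] R. Keshavan, A. Montanari, S. Oh. Matrix completion from noisy entries. arXiv:0906.2027.

[14] J. Chai, J. Fan. Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel. arXiv:2401.02520.

[15] F. Krahmer, D. Stöger. On the convex geometry of blind deconvolution and matrix completion. arXiv:1902.11156.

[16] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[17] G. Chamberlain, M. Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. Econometrica, 1983.

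[18] S. B. Hopkins, A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768.

[19] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.

[20] P.-Å. Wedin. Perturbation theory for pseudo-inverses. BIT, 1973.

## A Preliminaries

**Lemma 7.** *(i) Let $X_1,\dots,X_B$ be bounded random vectors adapted to a filtration, and let $X^\circ_1,\dots,X^\circ_B$ be independent, bounded and centered. Suppose that the conditional law of each $X_b$ given the past is centered and is at most $1+\rho$ times the law of $X_b^\circ$. Then $(X_b)_b\preceq(1+\rho)(X_b^\circ)_b$.*

*(ii) A vector with independent centered coordinates bounded by $\sigma$ is $\preceq\sigma\varepsilon$.*

*Proof.* (i) Let $\mu\le(1+\rho)\mu^\circ$ be centered laws and let $f$ be convex. The measure $(1+\rho)\mu^\circ-\mu$ is nonnegative and centered, with mass $\rho$. Jensen's inequality gives the first step in
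$$\int f\,d\mu\le(1+\rho)\int f\,d\mu^\circ-\rho f(0)\le\int f((1+\rho)x)\,d\mu^\circ(x),$$
and the second is the convexity bound $(1+\rho)f(x)\le f((1+\rho)x)+\rho f(0)$. Apply this conditionally to replace $X_B$ by an independent copy of $(1+\rho)X_B^\circ$. Integrating out that copy leaves a convex function of $X_1,\dots,X_{B-1}$, so we can iterate.

(ii) In one dimension, bound $f$ on $[-\sigma,\sigma]$ by its chord. Then replace the coordinates one at a time as above. ∎

## B Statement and proofs of the main results

The theorems rest on three statements, proved in Appendices C, D and E.

**Proposition 8.** (Coupling) *Under the assumptions of Theorem 1, let $\theta=2\mathcal B$ and $1\le H\le4h$. Let $\pi$ be the law of $w=(u,v)\in\mathbb R^{2n}$ with independent coordinates, where $u_1,\dots,u_H$ are uniform on $\{0,\theta\}$ and all others are uniform on $[-1,1]$. There is a joint law of a uniform design, rewards $Y\in\{-s,s\}^T$, and vectors $w$ and $w'=(u',v')$ such that:*

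*(i) Each of $w$ and $w'$ has law $\pi$ and is independent of the design.*

*(ii) Given $w$, the rewards are $(s,\rho)$-nearly independent for $M=uv^\top$. Given $w'$ and the design, they are independent and unbiased for $M'=u'v'^\top$.*

*(iii) With probability at least $0.999$, all but at most $h-1$ of the rows $i\le H$ are flipped, meaning that $u_i'=\theta-u_i$.*

**Lemma 9.** (Concentration) *In the setting of Theorem 2, let $E=\widetilde M-M$ and $p=\log(n/h)$. With probability at least $1-h/n$, the following hold with $L=C\sigma$:*
$$\|E\|\le\frac{Ln}{\sqrt d},\qquad \|E\|_{1\to\infty},\ \|E^\top\|_{1\to\infty}\le Ln,\qquad |EV|_p,\ |E^\top U|_p\le Ln^{1/p}\sqrt{\frac{np}d}.\tag{4}$$

**Proposition 10.** (Deterministic bound) *Assume (2). Let $M\in\mathcal H_\gamma$, and let $E$ satisfy (4) with $L\ge1$. If $\eta:=L\sqrt{p/d}\,(2L/\gamma)^k\le1$, then the best rank-$r$ approximation $\widehat M$ of $M+E$ satisfies $\|\widehat M-M\|_{\infty,h}\lesssim\eta$.*

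### B.1 Lower bounds

Call $w$ *regular* if $\|u\|_2^2,\|v\|_2^2\ge n/4$, $\max_{i>H}u_i\ge0.9$ and $\max_jv_j\ge0.9$. Then $uv^\top\in\mathcal H_{1/4}$. Let $\mathcal G$ be the event that $w$ and $w'$ are regular and that the event in Proposition 8(iii) holds. Since $n\ge d^3h\ge10^{12}h$, Hoeffding's inequality gives $\mathbb P(\mathcal G)\ge0.99$.

Suppose that, on $\mathcal G$, no output is correct for both $w$ and $w'$. A procedure sees only the design and the rewards, which are common to both. Hence one of the events "$w$ is regular and the output is wrong for $w$" and "$w'$ is regular and the output is wrong for $w'$" has probability at least $0.49$. Conditioning on the corresponding vector gives a fixed regular instance with error probability at least $0.49$. By Proposition 8(i) and (ii), its design is uniform and its rewards are nearly independent. Each proof below checks this incompatibility.

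*Proof of Theorem 1.* Take $H=3h$. On $\mathcal G$ at least $2h$ rows are flipped. In a flipped row, one of $M,M'$ vanishes and the other equals $\theta v^\top$ or $\theta v'^\top$. By regularity, each of $v,v'$ has at least $3n/16\ge2h$ coordinates of magnitude at least $1/4$.

After deleting any $2h-2$ rows and $2h-2$ columns, some entry of $M-M'$ therefore has magnitude at least $\theta/4$. So $\|\widehat M-M\|_{\infty,h}$ and $\|\widehat M-M'\|_{\infty,h}$ cannot both be below $\theta/8=\mathcal B/4$. ∎

*Proof of Corollary 5.* Take $H=1$ and $\rho=1$. The assumption on $d$ gives $\theta=2$, and on $\mathcal G$ row 1 is flipped. In one matrix, row 1 contains an entry of at least $1.8$, while all other rows are bounded by $1$. In the other, row 1 vanishes, while the largest entry is at least $0.81$. No entry is within $1/2$ of the maximum in both. ∎

*Proof of Theorem 4.* Take $H=3h$ and the state space $\{\mathsf r,\mathsf c\}\times[n]\times\{\pm1\}$. We call the three components the type, the index and the sign. Set $\bar u(\mathsf r,i,a)=au_i$ and $\bar v(\mathsf c,j,b)=bv_j$, with both vectors zero elsewhere, and let
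$$P=N^{-1}\big(\mathbf 1\mathbf 1^\top+\bar u\bar v^\top/s\big).$$
The vectors $\mathbf 1,\bar u,\bar v$ are orthogonal. For regular $w$, the singular values are $1$ and $\|u\|_2\|v\|_2/(2ns)\in[1/(8s),1]$, and the singular vectors have entries $O(1/\sqrt N)$. This gives (i).

Draw the types of $x_0,\dots,x_T$ independently and uniformly. Transitions from type $\mathsf r$ to type $\mathsf c$ never overlap. At the $t$-th such transition, let the two states be $(\mathsf r,i_t,a)$ and $(\mathsf c,j_t,aY_t/s)$, where $a$ is a fresh uniform sign. Draw all other indices and signs uniformly. With independent rewards, this is exactly the stationary chain with kernel $P$.

Fix $w$, and let $\mathcal D$ comprise the design and the auxiliary draws just made. Two consecutive states involve at most one reward. Given $\mathcal D$, the indicator of any transition is thus affine in $\xi$, and so each pair has law $F$. Moreover $\widetilde F-F=D+\mathcal L\xi$, where $D$ and the linear map $\mathcal L$ depend only on $\mathcal D$.

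The matrix $Z=D+\mathcal L\xi^\circ$ has the law of $\widetilde F^\circ-F$, and $D=\mathbb E[Z\mid\mathcal D]$. Convex domination and Jensen's inequality give
$$\|\Phi(\widetilde F-F)\|_{L^p}\le\|\Phi((1+\rho)Z-\rho D)\|_{L^p}\le(1+2\rho)\|\Phi(Z)\|_{L^p},$$
which is (3).

Finally, let $P'$ be built from $w'$. On $\mathcal G$ we have $\|v\|_1,\|v'\|_1\ge n/4$. For each flipped row $i$, the rows of $P$ and $P'$ at $(\mathsf r,i,1)$ are therefore at $\ell_1$ distance at least $\theta/(8s)$. There are at least $2h$ such rows. Hence any $\widehat P$ has error at least $\theta/(16s)$ on at least $h$ rows of $P$ or on at least $h$ rows of $P'$. ∎

### B.2 Upper bounds and sample complexity

*Proof of Theorem 2.* Part (i) follows from $\|\widehat M-M\|\le2\|E\|$ and Lemma 9. For (ii), apply Proposition 10, use $p=k\log d$, and absorb $\sqrt k$ into $C^k$. ∎

*Proof of Corollary 3.* Use Theorem 1 with $s=\sigma/3$ and $\rho=1$, and put $c=1/1500$. The error is at least $1/4$ with probability at least $2/5$ whenever
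$$\log^2d\le2\log(n/h)\log(c\sigma).$$
For (i), take $h=1$ and the largest $T$ satisfying this inequality. For (ii), take the largest such $h$. The assumptions of the theorem hold for large $n$ in both cases. Smaller $T$ or $h$ is not attainable either, because discarding samples preserves domination and the loss is nonincreasing in $h$.

Conversely, fix $\delta>0$, and choose $d$ in (i), or $h$ in (ii), so that $\log^2d=(2+\delta+o(1))\log(n/h)\log(C\sigma)$. Then (2) holds for large $n$, and $\log\sigma=o(\log d)$. The logarithm of the bound in Theorem 2(ii) is
$$\Big(\frac1{2+\delta}-\frac12+o(1)\Big)\log d,$$
which tends to $-\infty$. Since $\delta$ is arbitrary, the claims follow. ∎

*Proof of Proposition 6.* Draw lists $I,J$ of $m=\lceil C_1\log n\rceil$ independent uniform rows and columns. Sample each entry of $M_{I,:}$ and $M_{:,J}$ exactly $\lfloor d/(2m)\rfloor$ times. For large $C$, the proviso ensures that this number is at least $d/(4m)$.

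By (1) and Hoeffding's inequality, for large $C_1$, all $r$ singular values of $U_{I,:}$ and of $V_{J,:}$ are at least $\sqrt{m/(2n)}$ with probability at least $1-1/(2n)$. The matrix $W=M_{I,J}=U_{I,:}\Sigma V_{J,:}^\top$ then has rank $r$, and
$$\|W^+\|\le\frac2{\gamma m},\qquad M_{ij}=M_{i,J}W^+M_{I,j}.$$

Hoeffding's inequality also holds for dominated noise. With probability at least $1-1/(2n)$, all empirical means are therefore within some $\eta\lesssim\sigma\log n/\sqrt d$ of the truth. By the proviso we may assume $\eta\le\gamma/8$.

Let $\widehat W$ be the best rank-$r$ approximation of the empirical version of $W$. Then $\|\widehat W-W\|\le2m\eta$, so $\widehat W$ has rank $r$ and $\|\widehat W^+\|\le4/(\gamma m)$. Wedin's bound for matrices of equal rank [20] gives
$$\|\widehat W^+-W^+\|\le2\|\widehat W^+\|\|W^+\|\|\widehat W-W\|\lesssim\eta/m.$$
The vectors $M_{i,J}$ and $M_{I,j}$ have norm at most $2\sqrt m$ and are estimated within $\eta\sqrt m$. Substituting the three estimates into the formula for $M_{ij}$ gives error $\lesssim\eta$. ∎

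## C The coupling

Throughout this appendix, the assumptions of Theorem 1 hold, so $d\ge10^4$. We work with the signs $y_t=Y_t/s$. For $a\in[-2,2]^m$ and $x\in[-1,1]$, let
$$p_a(y\mid x)=\prod_{t=1}^m\frac{1+y_ta_tx/s}{2},\qquad y\in\{\pm1\}^m.$$
This is the law of independent signs on $m$ edges at a vertex of value $x$, when their other ends have values $a$.

### C.1 The construction at one vertex

The first lemma provides an unbiased substitute for $x$ whose posterior mean is zero. It is a bounded variant of Stein's integration by parts for the uniform law.

**Lemma 11.** *Let $b\in[-1,1]^{\bar m}$ with $\bar m\le2d$. There is a measurable function $g$ with $|g|\le18\sqrt d/s$ such that, for all $x\in[-1,1]$ and all $\bar y\in\{\pm1\}^{\bar m}$ respectively,*
$$\sum_{\bar y}g(x,\bar y)\,p_b(\bar y\mid x)=x,\qquad\int_{-1}^1g(x,\bar y)\,p_b(\bar y\mid x)\,dx=0.\tag{5}$$

*Proof.* Each sign carries Fisher information at most $2/s^2$ about $x$. By Cauchy–Schwarz,
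$$\sum_{\bar y}|\partial_xp_b(\bar y\mid x)|\le2\sqrt d/s.$$
Put $\ell=s/(8\sqrt d)$ and $J_j=[(j-1)\ell,(j+1)\ell]\cap[-1,1]$ for $j\in\mathbb Z$. For each nonempty $J_j$,
$$\sum_{\bar y}\min_{x\in J_j}p_b(\bar y\mid x)\ge1-2\ell\cdot\frac{2\sqrt d}s=\frac12.$$
Normalizing these minima gives a probability vector $o_j$ with $o_j\le2p_b(\cdot\mid x)$ for all $x\in J_j$.

The functions $\chi_j(x)=(1-|x/\ell-j|)_+$ sum to one. Let $f_j$ be the right derivative of $\frac12(x^2-1)\chi_j(x)$. On $[-1,1]$, the function $f_j$ vanishes outside $J_j$, and
$$\sum_jf_j(x)=x,\qquad\int_{-1}^1f_j=0,\qquad\sum_j|f_j(x)|\le1+1/\ell.$$
Hence $g(x,\bar y)=\sum_jf_j(x)o_j(\bar y)/p_b(\bar y\mid x)$ satisfies (5), and $|g|\le2(1+1/\ell)\le18\sqrt d/s$. ∎

When $\bar m=0$, the function $g(x)=x$ also satisfies (5).

**Lemma 12.** *Let $m\le s/16$, and let $a,a'\in[-2,2]^m$ satisfy $\|a-a'\|_\infty\le\delta$. Let $g$ satisfy (5) and $|g|\le G$, where $G\ge1$ and $3Gm\delta/s\le\rho$. Define*
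$$q(y,\bar y\mid x)=\Big[p_{a'}(y\mid x)+\frac{g(x,\bar y)\,\langle y,a-a'\rangle}{2^ms}\Big]p_b(\bar y\mid x).$$

*(i) For each $x$, $q(\cdot\mid x)$ is a probability law. It has the same mean as $p_a(\cdot\mid x)\otimes p_b(\cdot\mid x)$ and is at most $1+\rho$ times that law.*

*(ii) Let $x$ be uniform on $[-1,1]$ and let $(y,\bar y)\sim q(\cdot\mid x)$. There is a unique $x'\in[-1,1]$ with*
$$\int_{-1}^{x'}p_{a'}(y\mid\tau)\,p_b(\bar y\mid\tau)\,d\tau=\int_{-1}^xq(y,\bar y\mid\tau)\,d\tau,\tag{6}$$
*and $(x',y,\bar y)$ has density $\frac12p_{a'}(y\mid x')p_b(\bar y\mid x')$. If $a=a'$, then $x'=x$.*

*(iii) If $\bar m=0$ and $g(x)=x$, then $|x'-x|\le m\delta/s$.*

*Proof.* (i) A product of at most $m$ numbers in $[1-2/s,1+2/s]$ lies in $[7/8,8/7]$. This applies to $2^mp_a$ and $2^mp_{a'}$, and telescoping gives $2^m|p_a-p_{a'}|\le\frac87m\delta/s$. Therefore
$$\Big|\frac q{p_ap_b}-1\Big|\le\frac87\Big(\frac87+G\Big)\frac{m\delta}s\le\frac{3Gm\delta}s\le\rho.$$
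In particular $q\ge0$. The correction term sums to zero over $y$, so $q$ has total mass one and its $\bar y$-marginal is $p_b$. By the first identity in (5), the mean of $y_t$ is
$$a_t'x/s+(a_t-a_t')x/s=a_tx/s.$$

(ii) By the second identity in (5), the two integrands in (6) have the same integral over $[-1,1]$. So $(y,\bar y)$ has the claimed marginal law. Given $(y,\bar y)$, equation (6) is the quantile map from the conditional law of $x$ to the law with positive density proportional to $p_{a'}p_b$. If $a=a'$, the integrands coincide.

(iii) Here (6) reads
$$\int_x^{x'}2^mp_{a'}(y\mid\tau)\,d\tau=\frac{\langle y,a-a'\rangle}s\cdot\frac{x^2-1}2.$$
Hence $\frac78|x'-x|\le m\delta/(2s)$. ∎

### C.2 The sampling graph

Define $\bar k$ by $4h(2d)^{\bar k}=n$. Then
$$0\le k-\bar k=\frac{(k+2)\log2}{\log(2d)}\le\frac{2k\log2}{\log d}.$$
It follows that $\bar k\ge2$ and, since $s^2\le d$, that $s^{\bar k}\ge(s/2)^k$. Set
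$$K=\lfloor(1-48/s)\bar k\rfloor\ge1,\qquad m_l=\frac{3\bar k}{\bar k-l}\le\frac s{16}\quad(1\le l\le K).$$

We will need a lower bound on $\prod_l s/m_l$. Let $x^\ast=(1-48/s)\bar k$. The function $\phi(x)=\log\big(\frac s3(1-x/\bar k)\big)$ is positive and decreasing on $[0,x^\ast]$. Hence
$$\sum_{l=1}^K\phi(l)\ge\int_0^{x^\ast}\phi-\phi(0)\ge x^\ast\log\frac s3-\bar k-\log\frac s3.$$
For $s\ge100$ we have $(48/s)\log(s/3)\le2$, and so
$$\prod_{l=1}^K\frac s{m_l}\ \ge\ \frac3s\Big(\frac s{3e^3}\Big)^{\bar k}\ \ge\ \frac3s\Big(\frac s{121}\Big)^k.\tag{7}$$

Regard each round as an edge between its row and its column. Let $S_0$ be the set of *roots*, namely rows $1,\dots,H$, and let $S_l$ be the set of vertices at distance $l$ from $S_0$. The graph is bipartite and all roots are rows, so no edge lies within a level.

The *parent edges* of $z\in S_l$ are its edges to $S_{l-1}$. Its *ancestors* are the vertices reached by following parent edges. For $1\le l\le K$, call $z\in S_l$ *crowded* if it has more than $m_l$ parent edges. Call a root *spoiled* if it is an ancestor of a crowded vertex.

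**Lemma 13.** *With probability at least $1-2/n-2/d$, all degrees are at most $2d$ and fewer than $h$ roots are spoiled.*

*Proof.* Let $\mathcal E$ be the event that all degrees are at most $2d$. The Chernoff bound gives $\mathbb P(\mathcal E^c)\le2ne^{-d/3}\le2/n$.

Fix $l$ and a vertex $z\notin S_0$ on the side containing $S_l$. Condition on the set of rounds that involve $z$ and on the entries sampled in all other rounds. The other ends of the edges at $z$ are then independent and uniform. Let $W$ be the set of vertices at distance $l-1$ from $S_0$ once $z$ is deleted. The conditioning determines $W$ and the degree of $z$. If $z\in S_l$, its parent edges end in $W$.

On $\mathcal E$ we have $\deg z\le2d$ and $|W|\le4h(2d)^{l-1}$. A binomial variable with mean $\lambda$ is at least an integer $j$ with probability at most $\lambda^j$. Therefore
$$\mathbb P(\mathcal E,\ z\in S_l\text{ is crowded})\le\big((2d)^{l-\bar k}\big)^{m_l}=(2d)^{-3\bar k}.$$
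On $\mathcal E$, a crowded vertex spoils at most $(2d)^{\bar k}$ roots. The expected number of spoiled roots on $\mathcal E$ is thus at most
$$Kn(2d)^{-2\bar k}=4hK(2d)^{-\bar k}\le2h/d.$$
Markov's inequality completes the proof. ∎

### C.3 Proof of Proposition 8

Draw the design and, independently, $w\sim\pi$. We index the coordinates of $w$ by vertices. If some degree exceeds $2d$, set $w'=w$ and draw independent unbiased rewards. Otherwise proceed as follows.

**Step 1: Construction.** Set $w'_z=\theta-w_z$ at each unspoiled root. Set $w'_z=w_z$ at each spoiled root and at each *outer* vertex, meaning one outside $S_0\cup\dots\cup S_K$.

Visit the vertices of $S_1,\dots,S_K$ level by level. The *block* of $z\in S_l$ consists of its parent edges if $l<K$, and of all its edges if $l=K$. Let $a$ and $a'$ list the values of $w$ and $w'$ at the other ends of its parent edges. Let $b$ list the values at the other ends of the remaining edges of the block. Those ends are outer, so $b$ is the same for $w$ and $w'$.

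- If $z$ is not crowded, draw the signs of its block from $q(\cdot\mid w_z)$ and define $w'_z$ by (6) with $x=w_z$. Use $g(x)=x$ if $l<K$, and the function of Lemma 11 if $l=K$.
- If $z$ is crowded, draw the signs from $p_a(\cdot\mid w_z)\otimes p_b(\cdot\mid w_z)$ and set $w'_z=w_z$.

The blocks are disjoint, and every edge outside them joins two outer vertices. Give these remaining edges independent unbiased rewards.

In both cases above, $a=a'$ implies $w'_z=w_z$. By induction, $w'$ agrees with $w$ at every vertex whose ancestors in $S_0$ are all spoiled. In particular, $a=a'$ at every crowded vertex.

**Step 2: Lemma 12 applies.** Let $\delta_l=\theta\prod_{j\le l}(m_j/s)$. We show by induction that $|w_z-w_z'|\le\delta_l$ on $S_l$ for $l<K$. This is clear for $l=0$. For $1\le l<K$, we have $G=1$ and $3m_l\delta_{l-1}/s\le3\theta/16\le\rho$. So Lemma 12 applies, and its part (iii) gives the claim.

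At level $K$ we have $G=18\sqrt d/s$. By (7) and the definition of $\theta$,
$$\frac{3Gm_K\delta_{K-1}}s=3G\delta_K\le18\sqrt d\,\theta\Big(\frac{121}s\Big)^k\le36\rho\Big(\frac{121}{500}\Big)^k\le\rho,$$
where the last step uses $k\ge3$.

**Step 3: The law given $w$.** Condition on the design and on all of $w$. The blocks are generated in sequence. By Lemma 12(i), given the past, the noise in each block is centered and has law at most $1+\rho$ times that of the corresponding block of $\xi^\circ$. Lemma 7(i) gives $\xi\preceq(1+\rho)\xi^\circ$.

A set of rounds with distinct rows and distinct columns meets each block at most once. Given the earlier blocks, each of its rewards is two-valued with the prescribed mean. These rewards are therefore independent. This proves near independence.

**Step 4: The law of $(w',Y)$.** Condition only on the design. Flipping a fixed set of roots preserves their law. The values of $w'$ at the roots and outer vertices thus have the law prescribed by $\pi$.

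Reveal each remaining coordinate $w_z$ when $z$ is visited. It has not been used before, so it is uniform and independent of the past. By Lemma 12(ii), given the past, $w'_z$ and the signs of its block have density
$$\tfrac12\,p_{a'}(y\mid w'_z)\,p_b(\bar y\mid w'_z).$$
The same holds at crowded vertices, where $a=a'$. This density depends on the past only through $w'$. The edges outside the blocks have the same means under $w$ and $w'$.

Multiplying these conditional densities shows that, for every design, $w'\sim\pi$ and the rewards are independent and unbiased for $M'$ given $w'$. This completes (i) and (ii). Part (iii) follows from Lemma 13, since $2/n+2/d\le0.001$. ∎

## D Concentration under domination

*Proof of Lemma 9.* Let $Z=\sum_t\varepsilon_te_{i_t}e_{j_t}^\top$. Split $E$ into the contribution of $\xi$ and the centered contribution of the sampled entries of $M$. Apply domination to the first part, and symmetrization and contraction to the second. For every seminorm $\Phi$,
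$$\|\Phi(E)\|_{L^p}\le(\sigma+4)\frac nd\,\|\Phi(Z)\|_{L^p}.\tag{8}$$

Put $q=\log n$, so that $2\le p\le q\le d$. A binomial variable $X$ with mean $\lambda$ satisfies
$$\|X\|_{L^q}\le\frac q{\log(1+q/\lambda)}\le\lambda+q.$$
To see this, use $X^q\le(q/(e\tau))^qe^{\tau X}$ with $\tau=\log(1+q/\lambda)$, for which $\mathbb Ee^{\tau X}\le e^q$.

Let $\Delta$ be the maximum degree of the design, and let $N_\ast$ be the largest number of samples of a single entry. Taking a maximum over at most $n^2$ variables costs a factor $e^2$ in $L^q$. Since $d\le n^{1/3}$, we obtain $\|\Delta\|_{L^q}\lesssim d$ and $\|N_\ast\|_{L^q}\lesssim1$. We now bound the seminorms in (4).

- Both $\|Z\|_{1\to\infty}$ and $\|Z^\top\|_{1\to\infty}$ are at most $\Delta$.
- By Khintchine's inequality and (1), each entry of $ZV$ has $L^p$ norm $\lesssim\sqrt{pd/n}$. So $|ZV|_p$ has $L^p$ norm $\lesssim n^{1/p}\sqrt{pd/n}$. The same holds for $|Z^\top U|_p$.
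- For the spectral norm, replace the signs by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$. Given the design, the resulting matrix has independent centered Gaussian entries. Their variances are at most $N_\ast$, and they sum to at most $\Delta$ in each row and column. By [19, Theorem 3.1], such a matrix has expected norm $\lesssim\sqrt\Delta+\sqrt{N_\ast\log n}$. Gaussian concentration gives the same bound in $L^q$. Averaging over the design, $\|Z\|$ has $L^q$ norm $\lesssim\sqrt d$.

Insert these estimates in (8). Each of the five seminorms exceeds $e^2$ times its $L^p$ bound with probability at most $e^{-2p}$. Finally, $5e^{-2p}\le e^{-p}=h/n$. ∎

## E Entry-wise error without independence

*Proof of Proposition 10.* Put $\Lambda=2L/\gamma\ge2$. Since $\eta\le1$ and $k\ge3$, we have $\Lambda/\sqrt d\le\eta/2\le1/2$. By Weyl's inequality, the top $r$ singular values of $M+E$ lie in $[\gamma n/2,3n]$.

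**Step 1: Expansion of one singular pair.** Let $(\lambda,\hat u,\hat v)$ be one of the top $r$ singular triples, and set
$$\hat z=\begin{pmatrix}\hat u\\ \hat v\end{pmatrix},\qquad z=\frac1\lambda\begin{pmatrix}M\hat v\\ M^\top\hat u\end{pmatrix}=\begin{pmatrix}U\alpha\\ V\alpha'\end{pmatrix},\qquad B=\frac1\lambda\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$
Then $\hat z=z+B\hat z$ and $\|\alpha\|_2,\|\alpha'\|_2\le4/\gamma$. By (4), $\|B\|\le\Lambda/\sqrt d$ and $\|B\|_{1\to\infty}\le\Lambda$. With $x=Bz$, it follows that
$$\hat z-z=\sum_{l\ge0}B^lx,\qquad\|\hat z-z\|_2=\|B\hat z\|_2\le\eta.$$

**Step 2: Splitting the series.** By the last bound in (4), $\|x\|_p\le n^{1/p}\tau/e$, where $\tau=CL\sqrt{p/(dn)}$. Write $x=x'+x''$, where $x'$ keeps the coordinates of magnitude at most $\tau$. Then
$$\|x'\|_\infty\le\tau,\qquad\|x''\|_2^2\le\tau^{2-p}\|x\|_p^p\le ne^{-p}\tau^2=h\tau^2.$$
The sum $\sum_{l\le k}B^lx'$ has sup norm at most $2\Lambda^k\tau$. Since $d^{-k}=h/n$, the rest of the series satisfies
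$$\Big\|\sum_{l>k}B^lx'+\sum_{l\ge0}B^lx''\Big\|_2\le2\Big(\frac\Lambda{\sqrt d}\Big)^k\sqrt{2n}\,\tau+2\sqrt h\,\tau\le4\sqrt h\,\Lambda^k\tau.$$
Fewer than $h/r$ of its coordinates exceed $4\sqrt r\,\Lambda^k\tau$ in magnitude. Discard these coordinates for each of the $r$ triples, which removes fewer than $h$ rows and columns in total. Every retained coordinate of $\hat z-z$ has magnitude $\lesssim\Lambda^k\tau\lesssim\eta/\sqrt n$.

**Step 3: From singular vectors to entries.** We have shown that $\widehat U=UA+X$ and $\widehat V=VA'+X'$, where $\|A\|,\|A'\|\lesssim1$ and $\|X\|,\|X'\|\lesssim\eta$. The retained rows of $X$ and $X'$ have norm $\lesssim\eta/\sqrt n$.

Let $M_0=UA\widehat\Sigma A'^\top V^\top$. Expanding $\widehat M=\widehat U\widehat\Sigma\widehat V^\top$ and using (1) gives $\|\widehat M-M_0\|\lesssim\eta n$, and $|(\widehat M-M_0)_{ij}|\lesssim\eta$ for all retained $i,j$.

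Since $\|\widehat M-M\|\le2\|E\|\le2\eta n$, we also have $\|M_0-M\|\lesssim\eta n$. The matrix $M_0-M$ has the form $UWV^\top$, so
$$\|M_0-M\|_\infty\le\|U\|_{2\to\infty}\,\|M_0-M\|\,\|V\|_{2\to\infty}\lesssim\eta.$$
Adding the two entry-wise bounds proves the proposition. ∎
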